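# A Note on the Worst Case of Potential Reduction for $L_p$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Ge, Jiang and Ye gave an interior-point potential reduction algorithm for $L_p$ minimization with the iteration bound $O(\frac n\epsilon\log\frac1\epsilon)$. For every fixed $0<p<1$ and all small $\epsilon$, we show that this bound is tight up to a polylogarithmic factor once $n$ exceeds a fixed power of $\log\frac1\epsilon$. The lower bound holds for their potential parameter $\rho=2n/\epsilon$, from the analytic center, and for any step radii up to $1/2$. Under the same conditions, $\sqrt n/(\epsilon\,\mathrm{polylog}\frac1\epsilon)$ iterations can pass before any iterate is an $\epsilon$-KKT point, on a polytope of dimension $O(\log\frac1\epsilon)$. We also prove that, on rational polytopes of fixed dimension and with radius $1/2$, the iteration count is polynomial in the input length and $\log\frac1\epsilon$.

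**Keywords** nonconvex programming · interior-point method · potential reduction · iteration lower bound

**MSC Classification** 90C26, 90C51, 90C60

## 1 Introduction

This note concerns the problem

$$\begin{array}{ll}\text{Minimize}& f(x):=\sum_{j=1}^n x_j^p\\ \text{Subject to}& x\in\mathcal F:=\{x: Ax=b,\ x\ge0\},\end{array}\tag{1}$$

where $A\in R^{m\times n}$, $b\in R^m$, and $0<p<1$ is fixed.

Problem (1) is a standard model for finding sparse solutions. Ge, Jiang and Ye [9] proved it strongly NP-hard, and this was extended to regularized models in [6,7]. They also adapted the potential reduction method of Ye [16] to (1) and obtained the bound $O(\frac n\epsilon\log\frac1\epsilon)$ for reaching an approximate KKT point. Related interior-point bounds for other nonconvex problems appear in [3,11].

The bound in [9] comes from a constant decrease of the potential at each step, and there are reasons to suspect that it is pessimistic. For linear programs, potential reduction methods depend only logarithmically on $1/\epsilon$. Concavity makes each step gain more than its linear model predicts. Moreover, an exact local minimizer of (1) can be computed in polynomial time by other means [9].

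We know of no published matching lower bound. The lower bounds for smooth nonconvex optimization in [4,5] are free to design the objective function, whereas in (1) only the polytope can be chosen. The lower bounds for interior-point methods in [1,8,14] concern linear programs, and their iteration counts are polynomial in the input length.

We show that the bound of [9] is tight in both $n$ and $\epsilon$, up to polylogarithmic factors, when $n$ is at least a fixed power of $\log\frac1\epsilon$. A better stopping test cannot remove the factor $1/\epsilon$. This factor already occurs on inputs of length $\mathrm{polylog}\frac1\epsilon$ whose feasible set has dimension $O(\log\frac1\epsilon)$. We then prove an upper bound showing that, for inputs of this length and radius $1/2$, the dimension is optimal up to a factor $\log\log\frac1\epsilon$.

Three ideas are borrowed. A long valley made by repeated angle doubling is the principle of Nesterov's Chebyshev–Rosenbrock functions [10,13], which are the closest earlier examples. Repeated constraints were used to steer interior-point paths in [8]. Following a trajectory through the gradient of the barrier goes back to Bayer and Lagarias [2].

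### 1.1 Notation and Preliminaries

We assume that $A$ has full row rank and that $\mathcal F$ is bounded and contains a positive point. Arithmetic is exact. Constants in $O(\cdot)$ depend only on $p$, and logarithms in iteration bounds are to base 2.

For a positive $x\in\mathcal F$, let $X=\mathrm{Diag}(x)$, let $\Pi$ be the orthogonal projection onto the null space of $AX$, and let $e$ be the all-ones vector. Put

$$\phi(x)=\rho\ln f(x)-\sum_j\ln x_j,\qquad g(x)=\Pi\Big(e-\frac{\rho}{f(x)}X\nabla f(x)\Big).$$

The algorithm of [9] starts at the analytic center $x^0$. It stops if $\|g(x^k)\|\le1$ or $f(x^k)\le\epsilon$. Otherwise it sets

$$x^{k+1}=x^k+\beta_kX^kg(x^k)/\|g(x^k)\|.$$

The bound in [9] is obtained with $\rho=2n/\epsilon$ and $\beta_k=1/2$. It rests on the following inequality [9, Section 4], valid when $Av=0$ and $\|X^{-1}v\|\le\beta<1$:

$$\phi(x+v)-\phi(x)\le-g(x)^TX^{-1}v+\frac{\beta^2}{2(1-\beta)}.\tag{2}$$

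Let $\underline f$ and $\bar f$ be the minimum and maximum of $f$ on $\mathcal F$. By linear programming duality,

$$\mathrm{gap}(x):=\max_{x'\in\mathcal F}\nabla f(x)^T(x-x')=\min\{x^T(\nabla f(x)-A^Ty):\ A^Ty\le\nabla f(x)\}.$$

In the terminology of [9], a positive $x$ is an *$\epsilon$-KKT point* if $\mathrm{gap}(x)\le\epsilon(\bar f-\underline f)$, and an *$\epsilon$-minimizer* if $f(x)-\underline f\le\epsilon(\bar f-\underline f)$. Concavity gives $f(x)-\underline f\ge\mathrm{gap}(x)$. Hence a point with $\mathrm{gap}(x)>\epsilon\bar f$ is neither.

Section 2 proves the lower bound, and Section 3 proves the upper bound in low dimension.

## 2 Slowness

We first describe the idea. The instance behaves like a train of gears. Gear $j$ is a point $z_j$ near the unit circle, and gear $j+1$ turns twice as fast as gear $j$. The objective gains by turning the first gear, but one iteration can turn the last gear only slightly.

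Each coupling is enforced by a penalty, written as a convex function plus a concave one. Tangent inequalities represent the convex part, and the $L_p$ objective supplies the concave part. The penalty weights only need to double from each gear to its predecessor, so a potential parameter $\rho$ pays for a total gear ratio of almost $\rho$. The work is to show that the couplings engage when the algorithm leaves the analytic center, and that they do not slip afterwards.

**Theorem 1** *Fix $0<p<1$ and let $c=500$. For every sufficiently small $\epsilon$ and every $n\ge\log^c\frac1\epsilon$, there are two instances of (1) with $n$ variables such that the following holds. Run the algorithm from the analytic center, with $\rho=2n/\epsilon$ and any radii $\beta_k\in(0,1/2]$.*

*(a) On the first instance, it does not stop within $n/(\epsilon\log^c\frac n\epsilon)$ iterations.*

*(b) On the second instance, $\mathcal F$ has dimension $O(\log\frac1\epsilon)$. During the first $\sqrt n/(\epsilon\log^c\frac1\epsilon)$ iterations, the algorithm does not stop, and no iterate is an $\epsilon$-KKT point or an $\epsilon$-minimizer.*

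*The entries of $A$ and $b$ are rational numbers of $O(\log\frac n\epsilon)$ bits.*

We make no attempt to optimize the exponents.

### 2.1 The Instance

Let $q$ be a sufficiently large integer, and put

$$\eta=q^{-5},\quad K=q^6,\quad D=q^{11},\quad M=q^{40},\quad \Gamma=q^{60},\quad W=q^{80},\quad W_j=2^{q-j}W.$$

Identify $R^2$ with the complex plane. For $z=(z',z'')$, let $a_1(z),\dots,a_4(z)$ be $z',\ z'',\ z'+z'',\ z'-z''$. Define

$$\psi_1(a)=\psi_2(a)=2a^2-a^4,\qquad\psi_3(a)=\psi_4(a)=a^2-a^4/4.$$

Let $\Psi(z)=(\psi_r(a_r(z)))_{r=1}^4$, and let $Ju=(u_1-u_2,\,u_3-u_4)$ for $u\in R^4$. Expanding gives

$$h(z):=J\Psi(z)=z^2(2-|z|^2).$$

If $|z|\le\sqrt2$, then $\Psi(z)\in[0,1]^4$ and $|h(z)|=1-(1-|z|^2)^2$. On the unit circle, the real derivative of $h$ is

$$h'(z)v=2\langle v,\mathrm iz\rangle\,\mathrm iz^2.\tag{3}$$

The vector $w$ of variables consists of a scalar $t$ and vectors $u_j,y_j\in R^4$ for $0\le j\le q$. Set

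$$z_0=(1,t),\qquad z_{j+1}=Ju_j,\qquad a_{jr}=a_r(z_j),\qquad u^*=\Psi(1).$$

For $s=\pm1$, let $Q_r^s(a)=Ca^2+s\psi_r(a)$ with $C=2500$. These functions have second derivative at least 2 on $[-20,20]$. Put

$$\sigma_{jr}^s=y_{jr}+su_{jr}-Q_r^s(a_{jr})=(y_{jr}-Ca_{jr}^2)+s\,(u_{jr}-\psi_r(a_{jr})).$$

The polytope $P$ is defined by a list of affine inequalities $\ell_i(w)\ge0$, $1\le i\le N$, of four kinds.

- *Anchors:* $4\pm t\ge0$ and $4\pm(u_{jr}-u_r^*)\ge0$, each listed $\Gamma$ times. They imply $|a_{jr}|\le17$.
- *Tangents of level $j$:* for all $r,s$ and every multiple $\xi$ of $1/M$ in $[-20,20]$,
$$\ell_{jrs\xi}=y_{jr}+su_{jr}-Q_r^s(\xi)-(Q_r^s)'(\xi)(a_{jr}-\xi)\ge0.$$
- *Caps:* $Y-y_{jr}\ge0$. The integer constant $Y$ is so large that, given the anchors, $y_{jr}\ge Y-1$ implies $\sigma^\pm_{jr}\ge1$.
- *Carriers:* the redundant inequalities $D+y_{jr}\ge0$, $D\pm a_{jr}\ge0$ and $D-t\ge0$.

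Thus $8q^{61}\le N=O(q^{61})$, and the number of inequalities other than anchors is $N_0=O(q^{41})$. On $P$,

$$\ell_{jrs\xi}=\sigma_{jr}^s+\Theta\big((a_{jr}-\xi)^2\big),\qquad\sigma_{jr}^s\ge-O(M^{-2}).\tag{4}$$

The second relation follows from the first by taking the nearest $\xi$. All coordinates are $O(1)$ on $P$.

Let $w^*\in P$ be the point with $t=0$, $u_j=u^*$ and $y_{jr}=Ca_r(1)^2$. At this point every $z_j$ is 1, every $\sigma^s_{jr}$ is 0, and every cap has slack greater than 1. Raising each $y_{jr}$ by $1/2$ gives an interior point.

The objective we wish to imitate is the concave quadratic

$$\Phi_0=\sum_{j,r}W_j(y_{jr}-Ca_{jr}^2)-\frac{W_0}Kt=\frac12\sum_{j,r,s}W_j\sigma_{jr}^s-\frac{W_0}Kt.\tag{5}$$

*Block $j$* consists of $u_j$ and $y_j$, together with $t$ when $j=0$. Write $|v|_j$ for the Euclidean norm of block $j$ of $v$, and put $\|v\|_\circ=\max_j|v|_j/W_j$. On $P$ we have

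$$\|\nabla\Phi_0\|_\circ=O(1),\qquad\|\nabla\Phi_0(w)-\nabla\Phi_0(\tilde w)\|_\circ=O\big(\max_j|z_j-\tilde z_j|\big).\tag{6}$$

Let $B=-\sum_i\ln\ell_i$, and define the local norm by $\|v\|_w^2=\sum_i(\nabla\ell_i^Tv/\ell_i(w))^2$. Its dual norm satisfies $\|\nabla B(w)\|_w^*\le\sqrt N$. If $\|v\|_w\le1$, then $0\le\ell_i(w+v)\le2\ell_i(w)$ for all $i$.

**Lemma 1** *Let $R\ge q^{300}$ and $n\ge Rq^{62}$ be integers, and let $\rho\ge\max\{n,2^qq^{120}R\}$. There are an instance of (1), with entries of $O(\log\rho)$ bits, and an affine bijection $w\mapsto x(w)$ from $P$ onto $\mathcal F$ with the following properties.*

*(a) $0.9\rho\le f\le1.1\rho$ on $\mathcal F$.*

*(b) With $\Phi(w)=(\rho/R)\ln f(x(w))$, we have $\phi=R(\Phi+B)+\mathrm{const}$. Also $\|X^{-1}(x(w+v)-x(w))\|=\sqrt R\,\|v\|_w$.*

*(c) If $\ell_i(w)\ge W_0^{-2}$ for all $i$, then $\|\nabla\Phi(w)-\nabla\Phi_0(w)\|_\circ\le q^{-10}$.*

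*Proof* For each $i$, give $x(w)$ exactly $R$ coordinates equal to $\kappa_i\ell_i(w)$, where $\kappa_i>0$ is rational. For the carriers $D+y_{jr}$, $D\pm a_{jr}$ and $D-t$, choose $\kappa_i^p$ within a factor $1+1/D$ of

$$\frac{W_jD^{1-p}}p,\qquad\frac{CW_jD^{2-p}}{p(1-p)},\qquad\frac{W_0D^{1-p}}{Kp},$$

respectively. Use the same $\kappa_i$ for $D+a_{jr}$ and $D-a_{jr}$. For all other inequalities, choose $\kappa_i^p=\Theta(W_0^{-3})$. The remaining $n-RN\ge1$ coordinates are equal rational constants whose $p$th powers sum to $\rho(1+O(1/D))$.

Each coordinate of $w$ can be read from one anchor or cap coordinate of $x$. Expressing the other coordinates of $x$ in terms of these gives a full-rank system $Ax=b$, whose nonnegative solutions are the points $x(w)$ with $w\in P$. All numbers can be chosen with $O(\log\rho)$ bits. Part (b) is immediate.

We have $R\sum_i\kappa_i^p\ell_i^p=O(RW_0D^2)=O(\rho/D)$. Hence $f=\rho(1+O(1/D))$, which gives (a). It also gives

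$$\nabla\Phi=(1+O(1/D))\sum_i\kappa_i^p\nabla(\ell_i^p).$$

For bounded $a$,

$$(D+a)^{p-1}=D^{p-1}(1+O(1/D)),$$
$$(D+a)^{p-1}-(D-a)^{p-1}=-2(1-p)D^{p-2}a\,(1+O(1/D)).$$

So the carriers contribute $\nabla\Phi_0$, with an error $O(1/D)$ in the norm $\|\cdot\|_\circ$. Under the hypothesis of (c), the other inequalities contribute $O(N/W_0)=O(1)$ to each block. This proves (c). ∎

In these coordinates the algorithm starts at the minimizer $w_0$ of $B$. Put

$$\lambda_k=\|\nabla\Phi(w_k)+\nabla B(w_k)\|_{w_k}^*,\qquad\gamma_k=\beta_k/\sqrt R,\qquad\alpha_k=\gamma_k/\lambda_k.$$

Then $\|g(x^k)\|=\sqrt R\,\lambda_k$. The step has local norm $\gamma_k$ and equals

$$w_{k+1}-w_k=-\alpha_k\nabla^2B(w_k)^{-1}\big(\nabla\Phi(w_k)+\nabla B(w_k)\big).$$

If $\ell_i$ changes to $\ell_i^+=\ell_i(1+\Delta_i)$, then $1/\ell_i^+=1/\ell_i-\Delta_i/\ell_i+\Delta_i^2/\ell_i^+$. Since $\sum_i\Delta_i^2=\gamma_k^2$, we obtain

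$$\nabla B(w_{k+1})=(1-\alpha_k)\nabla B(w_k)-\alpha_k\nabla\Phi(w_k)+E_k,\qquad|E_k|_j=O(\gamma_k^2)\max_i\frac1{\ell_i(w_k)},\tag{7}$$

where the maximum is over the inequalities that involve block $j$. Accordingly, define

$$\tau_0=0,\qquad\tau_{k+1}=(1-\alpha_k)\tau_k+\alpha_k.$$

We will show that $-\nabla B(w_k)$ stays close to $\tau_k\nabla\Phi_0(w_k)$.

### 2.2 Estimates at a Single Point

Let $\delta(w)=\max\{|t|,\ \max_{j,r}|u_{jr}-u_r^*|\}$. Call an interior point *regular* if

$$|t|\le q^{-2},\qquad\delta(w)\le3,\qquad\big||z_j|-1\big|\le q^{-2}\quad(0\le j\le q).$$

Call it *good* if, in addition, $\ell_i(w)\ge W_0^{-2}$ for all $i$. The first estimate describes how forces pass through the gears.

**Lemma 2** *Let $w$ be regular, $0<\tau\le1$, $1/M\le\theta\le q^{-2}$ and $0\le\eta'\le q^{-2}$. Suppose that weights $\mu_i\ge0$ on the tangents and caps satisfy*

$$\sum_i\mu_i\ell_i(w)\le\theta^2\tau W,\qquad\Big\|\sum_i\mu_i\nabla\ell_i-\tau\nabla\Phi_0(w)\Big\|_\circ\le\eta'\tau.$$

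*Put $S_{jr}^s=\sum_\xi\mu_{jrs\xi}$. Then every cap has slack at least 1, and*

$$S_{jr}^s=\tau W_j\big(\tfrac12+O(1/q)\big),\qquad\sum_\xi\mu_{jrs\xi}|a_{jr}-\xi|=O(\theta\tau W_j),\qquad\frac1K=O\big(q(\eta'+\theta)\big).$$

*Proof* The $y_{jr}$ component of the second hypothesis reads

$$S_{jr}^++S_{jr}^--\mu_{\rm cap}=\tau W_j(1+O(\eta')).$$

Thus $S_{jr}^++S_{jr}^-\ge\tau W/2$, and some tangent with indices $j,r$ has slack at most $2\theta^2<1$. By (4) and the choice of $Y$, the cap has slack at least 1. Hence $\mu_{\rm cap}\le\theta^2\tau W$, and

$$S_{jr}^++S_{jr}^-=\tau W_j(1+O(\eta'+\theta)).\tag{8}$$

By (4) and $\theta\ge1/M$, we have $|a_{jr}-\xi|=O(\theta+\ell_{jrs\xi}/\theta)$. Summing with the weights $\mu$ gives the second conclusion.

The gradients of $\ell_{jrs\xi}$ and $\sigma_{jr}^s$ differ by $O(|a_{jr}-\xi|)\nabla a_{jr}$. Let $\Lambda_{jr}=S_{jr}^+-S_{jr}^-$. Using (5) and (8), the second hypothesis becomes

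$$\Big\|\sum_{j,r}\Lambda_{jr}\nabla\big(u_{jr}-\psi_r(a_{jr})\big)+\frac{\tau W_0}K\nabla t\Big\|_\circ=O((\eta'+\theta)\tau).\tag{9}$$

Put $F_j=\Psi'(z_j)^T\Lambda_j$ for $j\le q$, and $F_{q+1}=0$. The $u_j$ components of (9) give

$$\Lambda_j=J^TF_{j+1}+O((\eta'+\theta)\tau W_j),\qquad F_j=h'(z_j)^TF_{j+1}+O((\eta'+\theta)\tau W_j).$$

By (3) and regularity, $\|h'(z_j)\|\le2+O(q^{-2})$. Since $W_j=2W_{j+1}$, downward induction bounds $F_j$ and $\Lambda_j$ by $O(q(\eta'+\theta)\tau W_j)$. With (8), this gives the first conclusion. The $t$ component of (9) gives the third. ∎

**Lemma 3** *At every good point $w$,*

$$\max_{w'\in P}\nabla\Phi(w)^T(w-w')>qN\qquad\text{and}\qquad\|\nabla\Phi(w)+\nabla B(w)\|_w^*>1.$$

*Proof* Suppose the first inequality fails. Duality gives $\mu\ge0$ with $\sum_i\mu_i\nabla\ell_i=\nabla\Phi(w)$ and $\sum_i\mu_i\ell_i\le qN$. Anchors and carriers have slack at least 1, so they contribute $O(qN)$ to each block. By Lemma 1(c), Lemma 2 applies with $\tau=1$, $\theta=\sqrt{qN/W}=\Theta(q^{-9})$ and $\eta'=O(q^{-10})$. It yields $q^{-6}=O(q^{-8})$, which is false for large $q$.

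Suppose the second inequality fails. Let $v=-\nabla^2B^{-1}(\nabla\Phi+\nabla B)$ and $\mu_i=(1-\nabla\ell_i^Tv/\ell_i)/\ell_i$. Then $\mu\ge0$, $\sum_i\mu_i\nabla\ell_i=\nabla\Phi$ and $\sum_i\mu_i\ell_i\le2N$. We have just excluded such weights. ∎

Let $c^*=\nabla\Phi_0(w^*)$ and $\tau^*=\Gamma/(q^2W)=q^{-22}$. The next lemma shows that the anchors hold the gears in place while $\tau$ is small.

**Lemma 4** *Let $w$ be interior and $0\le\tau\le2\tau^*$. Suppose that $\zeta=\nabla B(w)+\tau c^*$ satisfies $|\zeta|_j\le\eta(\tau W_j+1)$ for all $j$. Then $w$ is good and $\delta(w)=O(1/K)$. Every inequality involving block $j$ has $1/\ell_i(w)=O(\tau W_j+\Gamma)$. Finally,*

$$(\tau+1/W_0)\,\|\nabla\Phi(w)+\nabla B(w)\|_w^*=O(q\Gamma).$$

*Proof* Let $\pi_j(w)$ be the sum of the eight slacks $\ell_{jrs\xi}$ with $\xi=a_r(1)$. These slacks are nonnegative on $P$ and vanish at $w^*$. Write $\Delta=w-w^*$. Adding and subtracting the slacks for $s=\pm1$ gives

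$$c^{*T}\Delta=\frac12\sum_jW_j\pi_j-\frac{W_0}Kt,$$
$$z_{j+1}-1=h'(1)(z_j-1)+O(\pi_j),\qquad|\Delta|_j=O(|z_j-1|+\pi_j).$$

Here $h'(1)=\mathrm{Diag}(0,2)$. So the first coordinate of $z_j-1$ is $O(\pi_{j-1})$, and it is zero for $j=0$. The second coordinate, multiplied by $W_j$, changes by $O(W_j\pi_j)$ from level $j$ to level $j+1$. Since $|z_q-1|=O(\delta)$, every point of $P$ satisfies

$$W_j|w-w^*|_j=O\Big(W\delta(w)+\sum_lW_l\pi_l(w)\Big).\tag{10}$$

Now consider $\nabla B(w)^T\Delta=\sum_i(\ell_i(w^*)/\ell_i(w)-1)$. A pair of anchors $4\pm v$ contributes $2v^2/(16-v^2)\ge v^2/8$. Therefore

$$\nabla B(w)^T\Delta\ge\frac{\Gamma\delta^2}8+\sum_{\rm caps}\frac1{\ell_i}-N_0.$$

Put $Z=\tau\sum_jW_j\pi_j$, and take the inner product of $\nabla B+\tau c^*=\zeta$ with $\Delta$. By (10) and $|\Delta|_j=O(1)$,

$$\frac{\Gamma\delta^2}8+\sum_{\rm caps}\frac1{\ell_i}+\frac Z2\le N_0+O(q\eta)(\tau W\delta+Z+1).$$

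The term in $Z$ on the right is absorbed on the left. Also $q\eta\tau W=O(\Gamma/K)$. Hence

$$\delta=O\big(\sqrt{N_0/\Gamma}+1/K\big)=O(1/K),\qquad Z+\sum_{\rm caps}1/\ell_i=O(\Gamma).$$

The $y_{jr}$ component of $\zeta$ now shows that $\sum_{s,\xi}1/\ell_{jrs\xi}=O(\tau W_j+\Gamma)$. This proves the slack bounds, and $w$ is good.

Let $\|v\|_w\le1$. Then $w+v\in P$ and $\pi_j(w+v)\le2\pi_j(w)$. Applying (10) to both points gives $\tau W_j|v|_j=O(\Gamma)$. We also have $|v|_j=O(1)$, and $\|\nabla\Phi\|_\circ=O(1)$ by Lemma 1(c). Thus $\tau|\nabla\Phi^Tv|=O(q\Gamma)$ and $|\nabla\Phi^Tv|=O(W_0)$. Together with $\|\nabla B\|_w^*\le\sqrt N$, these prove the last assertion. ∎

For larger $\tau$, all couplings are engaged, and the Dikin ellipsoid is very narrow in the variable $t$.

**Lemma 5** *Let $w$ be regular and $\tau^*\le\tau\le1$. Suppose that*

$$\|\nabla B(w)+\tau\nabla\Phi_0(w)\|_\circ\le\eta\tau,\qquad\Gamma\delta(w)\le q^{-3}\tau W.\tag{11}$$

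*(a) Every inequality involving block $j$ has $1/\ell_i(w)=O(\tau W_j)$, so $w$ is good. Also $\delta(w)\le2$, and $\big||z_j|-1\big|=O(q^{-4})$ for $0\le j\le q$.*

*(b) If $\|v\|_w\le1$, then $|v|_j=O\big(2^{j-q}/\sqrt{\tau W}\big)$.*

*(c) $\tau\|\nabla\Phi(w)+\nabla B(w)\|_w^*=O(\sqrt{\tau W}/K)$.*

*Proof* Note that $\tau W\ge q^{58}$. In each block, the anchors contribute $O(\Gamma\delta)$ to $\nabla B$ and the carriers contribute $O(1)$. So Lemma 2 applies with $\mu_i=1/\ell_i$, $\theta=q^{-8}$ and $\eta'=O(q^{-3})$.

(a) The slack bounds follow from $S_{jr}^s=O(\tau W_j)$. Each $S_{jr}^s$ is at least $\tau W/3$ and has $O(M)$ terms. By (4), $|\sigma_{jr}^s|=O(q^{-18})$. Hence

$$u_j=\Psi(z_j)+O(q^{-18}),\qquad z_{j+1}=h(z_j)+O(q^{-18}).\tag{12}$$

The other claims follow from regularity and the properties of $\Psi$ and $|h|$.

(b) A dot denotes the derivative in the direction $v$. We first show that

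$$|\dot z_q|=O(1/\sqrt{\tau W}).\tag{13}$$

Fix $r$ and $s$ at level $q$, and omit these indices. Let $\omega=M/(\tau W)$, which lies in $[1/M,q^{-18}]$. If $\sigma\ge M^{-2}$, then

$$\frac{\tau W}3\le\sum_\xi\frac1{\ell_\xi}=O\Big(\frac1\sigma+\frac M{\sqrt\sigma}\Big)=O\Big(\frac M{\sqrt\sigma}\Big).$$

Thus $\sigma\le O(\omega^2)$ in every case.

Among the $2\lceil M\omega\rceil$ grid points following $a$, form $\lceil M\omega\rceil$ disjoint pairs $\xi,\xi'$ with $|\xi-\xi'|\ge\omega$. All their slacks are $O(\omega^2)$. Since $Q''\ge2$, each pair has $|\dot\ell_\xi-\dot\ell_{\xi'}|\ge2\omega|\dot a|$. Therefore

$$1\ge\|v\|_w^2\ge\Omega\big(M\omega\cdot\omega^2\dot a^2/\omega^4\big)=\Omega(\tau W\dot a^2).$$

Taking $r=1,2$ proves (13).

At any level, Lemma 2 gives

$$\sum_\xi\dot\ell_{jrs\xi}/\ell_{jrs\xi}=S_{jr}^s\dot\sigma_{jr}^s+O(\theta\tau W_j|\dot z_j|).$$

The left side is $O(\sqrt M)$ by the Cauchy–Schwarz inequality. Hence

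$$|\dot\sigma_{jr}^s|=O\Big(\frac{\sqrt M}{\tau W_j}+\theta|\dot z_j|\Big).\tag{14}$$

The vector $\dot z_{j+1}-h'(z_j)\dot z_j$ obeys the same bound.

Let $T_j$ and $T_j'$ be the components of $\dot z_j$ along $\mathrm iz_j/|z_j|$ and $z_j/|z_j|$. Put $V=\max_{j\le q}W_j|\dot z_j|$. By (3), (12) and regularity, for $j<q$,

$$W_{j+1}T_{j+1}-W_jT_j\quad\text{and}\quad W_{j+1}T'_{j+1}\quad\text{are both}\quad O\big(q^{-2}V+\sqrt M/\tau\big).$$

Also $W_0T_0'=O(q^{-2}V)$, since $\dot z_0=(0,\dot t)$ and $|t|\le q^{-2}$. Summing over the levels gives

$$V\le W|\dot z_q|+O\big(V/q+q\sqrt M/\tau\big).$$

By (13), $V=O(\sqrt{W/\tau})$. The quantities $|\dot u_j|$ and $|\dot y_j|$ are $O(|\dot z_j|+\max_{r,s}|\dot\sigma_{jr}^s|)$, and $|\dot t|=|\dot z_0|$. So $W_j|v|_j=O(\sqrt{W/\tau})$, which is (b).

(c) By (5), (14), part (b) and Lemma 1(c),

$$\tau|\nabla\Phi^Tv|=O\Big(q\sqrt M+\big(q\theta+1/K+q^{-9}\big)\sqrt{\tau W}\Big)=O(\sqrt{\tau W}/K).$$

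Finally, $\tau\|\nabla B\|_w^*\le\sqrt{\tau N}=O(\sqrt{\tau W}/K)$. ∎

### 2.3 Following the Iterates

**Lemma 6** *On the instance of Lemma 1, with any radii $\beta_k\in(0,1/2]$, the iterates $w_k$ exist and are good for all $k\le2^q\sqrt R$.*

*Proof* At a good iterate, Lemma 3 gives $\lambda_k>1$. Then $\|g(x^k)\|>1$ and $f(x^k)\ge0.9\rho>\epsilon$, so the algorithm continues. Moreover,

$$\alpha_k\le\gamma_k\le R^{-1/2}\le q^{-150}.$$

Thus $\tau_k$ is nondecreasing and at most 1. Let $k_1$ be the first index with $\tau_{k_1}>\tau^*$, or $k_1=\infty$ if there is none. Then $\tau_k\le2\tau^*$ for $k\le k_1$.

*First phase: $k\le k_1$.* We prove by induction that $\zeta_k=\nabla B(w_k)+\tau_kc^*$ satisfies the hypothesis of Lemma 4. At the analytic center, $\zeta_0=0$.

Suppose the hypothesis holds for all $l<k$. Put $\hat\tau_l=\tau_l+1/W_0$. Since $\tau_{l+1}-\tau_l\ge\alpha_l/2$, Lemma 4 gives

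$$\gamma_l=\alpha_l\lambda_l=O(q\Gamma)\,\frac{\hat\tau_{l+1}-\hat\tau_l}{\hat\tau_l}.$$

As $\gamma_l\le1$, it follows that $\gamma_l=O(q\Gamma)\ln(\hat\tau_{l+1}/\hat\tau_l)$. Therefore

$$\sum_{l<k}\gamma_l=O(q\Gamma\ln W_0)=O(q^2\Gamma),\qquad\sum_{l<k}\gamma_l^2=O(q^{-88}).$$

By (7),

$$\zeta_{l+1}=(1-\alpha_l)\zeta_l+\alpha_l\big(c^*-\nabla\Phi(w_l)\big)+E_l.$$

By (6), Lemma 1(c) and Lemma 4, we have $\|c^*-\nabla\Phi(w_l)\|_\circ=O(1/K)$. When the recurrence is unrolled, these terms have total weight $\tau_k$. The errors $E_l$ contribute $O(q^{-88})(\tau_kW_j+\Gamma)$ to block $j$. Hence

$$|\zeta_k|_j=O(1/K)(\tau_kW_j+1).\tag{15}$$

Since $1/K=\eta/q$, this closes the induction. All these iterates are good and have $\delta=O(1/K)$.

*Second phase: $k_1\le k\le2^q\sqrt R$.* Put $m_k=\nabla B(w_k)+\tau_k\nabla\Phi_0(w_k)$. We prove that $w_k$ is regular and satisfies (11) with $\tau=\tau_k$. At $k=k_1$, this follows from (6), (15) and $\delta=O(1/K)$.

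Assume the claim for the indices $k_1,\dots,k$, where $k+1\le2^q\sqrt R$. Parts (b) and (c) of Lemma 5 give

$$|w_{k+1}-w_k|_j=O\Big(\frac{2^{j-q}\gamma_k}{\sqrt{\tau_kW}}\Big)=O\Big(\frac{\alpha_k}{K\tau_k}\Big).\tag{16}$$

By (7),

$$\begin{aligned}m_{k+1}={}&(1-\alpha_k)m_k+\tau_{k+1}\big(\nabla\Phi_0(w_{k+1})-\nabla\Phi_0(w_k)\big)\\&+\alpha_k\big(\nabla\Phi_0(w_k)-\nabla\Phi(w_k)\big)+E_k.\end{aligned}$$

Each of the last three terms is $O(\alpha_k/K)$ in the norm $\|\cdot\|_\circ$. For the first, use (6), (16) and $\tau_{k+1}\le2\tau_k$. For the second, use Lemma 1(c). For the third, Lemma 5 gives

$$\|E_k\|_\circ=O(\gamma_k^2\tau_k)=O(\gamma_k\alpha_k\lambda_k\tau_k)=O\big(\alpha_k\sqrt{W/R}\,/K\big).$$

Thus $\|m_{k+1}\|_\circ\le(1-\alpha_k)\eta\tau_k+\alpha_k\eta=\eta\tau_{k+1}$.

Next we check the second condition in (11). If $\tau_{k+1}>1/2$, it follows from $\delta\le4$. Otherwise $\alpha_l/\tau_l=O(\ln(\tau_{l+1}/\tau_l))$ for $k_1\le l\le k$. Summing (16) gives

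$$\delta(w_{k+1})=O\Big(\frac{1+\ln(1/\tau^*)}K\Big)\le\eta,$$

and $\Gamma\eta=q^{-3}\tau^*W$.

It remains to check regularity. The first bound in (16), with $j=0$, shows that each step of this phase changes $t$ by $O(2^{-q}R^{-1/2}q^{-29})$. So $|t|=O(1/K)\le q^{-2}$ at $w_{k+1}$. The other two conditions hold at $w_k$ with the margins of Lemma 5(a), and a step changes each coordinate by $O(R^{-1/2})$. This closes the induction. By Lemma 5(a), the iterates are good. ∎

*Proof of Theorem 1* (a) Let $q$ be the largest integer with $2^qq^{420}\le\rho$, and put $R=q^{300}$. For small $\epsilon$, the assumption on $n$ implies $n\ge q^{362}$, so Lemma 1 applies. By Lemmas 3 and 6, the algorithm does not stop at any index $k\le2^q\sqrt R$. The maximality of $q$ gives

$$2^q\sqrt R\ge\frac n{\epsilon\,(q+1)^{420}}\ge\frac n{\epsilon\log^c\frac n\epsilon}.$$

(b) Let $q$ be the largest integer with $2^qq^{120}\le1/\epsilon$, and put $R=\lfloor n/q^{62}\rfloor$. Lemma 1 applies again, and $\mathcal F$ has dimension $8q+9=O(\log\frac1\epsilon)$. For $k\le2^q\sqrt R$, Lemmas 1, 3 and 6 show that the algorithm does not stop and that

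$$\mathrm{gap}(x^k)>\frac{f(x^k)}\rho\,RqN\ge\frac{\bar f}{2\rho}\cdot8Rq^{62}\ge\frac{2n}\rho\,\bar f=\epsilon\bar f.$$

Finally, $2^q\sqrt R\ge\sqrt n/(\epsilon\log^c\frac1\epsilon)$. ∎

Taking $n=\lceil\log^c\frac1\epsilon\rceil$ in part (b) gives the following.

**Corollary 1** *Fix $0<p<1$. For every sufficiently small $\epsilon$, there is an instance of (1) of input length $\mathrm{polylog}\frac1\epsilon$ and dimension $O(\log\frac1\epsilon)$ with the following property. With $\rho=2n/\epsilon$ and radii at most $1/2$, the algorithm needs at least $1/(\epsilon\,\mathrm{polylog}\frac1\epsilon)$ iterations to reach an $\epsilon$-KKT point from the analytic center.*

## 3 Speed in Low Dimension

The number of gears in Section 2 grows as $\epsilon$ decreases. We now show that some such growth is necessary. The reason is that the algorithm can return to a small neighborhood only with a much larger projected gradient.

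**Theorem 2** *Fix $0<p<1$. Let $(A,b)$ be rational with input length $L$, and let $\mathcal F$ have dimension $d$. For $\rho\ge n$ and $\beta_k=1/2$, the algorithm started at the analytic center stops within $(L+\log\rho)^{O(d+1)}$ iterations.*

*Proof* There is a number $\chi=2^{L^{O(1)}}$ with the following three properties.

1. For every positive $x$, we have $\|A^T(AX^2A^T)^{-1}AX^2\|\le\chi$ (see [15]). Hence $|\Pi_{ij}|\le\chi x_i/x_j$ for $i\ne j$.
2. If $x\in\mathcal F$ and $\|x_I\|_\infty\le1/\chi$ for an index set $I$, then some $\bar x\in\mathcal F$ has $\bar x_I=0$ and $\|x-\bar x\|_\infty\le\chi\|x_I\|_\infty$.
3. On $\mathcal F$ we have $1/\chi\le\|x\|_\infty\le\chi$. Also $\max_{\mathcal F}x_j\ge1/\chi$ for every $j$.

Property 3 and the existence of $\bar x$ follow from the usual size bounds on vertices. The distance estimate is Hoffman's bound [12].

Put $U=\chi(5n\rho)^{1/p}$. We claim that $x_i\le U^{-n-1}$ implies $g_i(x)>0$.

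One of the $n$ intervals $(U^{-l-1},U^{-l}]$, $1\le l\le n$, contains no coordinate of $x$. For this $l$, let $I=\{j:x_j\le U^{-l-1}\}$, and take $\bar x$ from property 2. The vector $v=X^{-1}(x-\bar x)$ satisfies $\Pi v=v$. Its entries equal 1 on $I$ and have absolute value at most 1 elsewhere.

Let $\omega_j=\rho p\,x_j^p/f(x)$, which lies in $[0,\rho]$. Then

$$g(x)=v+\Pi(e-\omega-v).$$

For $j\in I$, we have $|\Pi_{ij}|\le1$ and $|1-\omega_j-v_j|=\omega_j\le\rho(\chi/U)^p=1/(5n)$. For $j\notin I$, we have $|\Pi_{ij}|\le\chi/U\le1/(5n\rho)$ and $|1-\omega_j-v_j|\le3\rho$. Therefore $g_i(x)\ge1-\frac15-\frac35>0$, as claimed.

The analytic center satisfies $\sum_jx_j/x_j^0=n$ for all $x\in\mathcal F$, so $x_j^0\ge1/(n\chi)$. A step can at most halve a coordinate. By the claim, every coordinate of every iterate lies in $[U^{-n-1}/2,\chi]$.

Divide this range into half-open intervals whose endpoints have ratio $1+1/(10\sqrt n)$. The resulting $H=O(n^{5/2}\log U)$ hyperplanes cut the $d$-dimensional set $\mathcal F$ into at most $(H+1)^d$ cells.

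Let $x$ and a later $x'$ be two nonterminal iterates in the same cell. Then $\|X'^{-1}(x-x')\|\le1/10$. By (2), every step decreases $\phi$, and the step from $x$ decreases it by at least $\|g(x)\|/4$. Applying (2) at $x'$ gives

$$\frac{\|g(x)\|}4\le\phi(x)-\phi(x')\le\frac{\|g(x')\|}{10}+\frac1{180}.$$

Since $\|g(x)\|>1$, it follows that $\|g(x')\|\ge2\|g(x)\|$. But $\|g\|\le\sqrt n+\rho\le2\rho$ everywhere. So each cell contains at most $1+\log(2\rho)$ nonterminal iterates, and the theorem follows. ∎

Suppose that a family of instances has input length $\mathrm{polylog}\frac1\epsilon$ and takes $\epsilon^{-\Omega(1)}$ iterations with $\rho=2n/\epsilon$ and radius $1/2$. By Theorem 2, its dimension is $\Omega(\log\frac1\epsilon/\log\log\frac1\epsilon)$. The dimension in Corollary 1 is therefore optimal up to a factor $\log\log\frac1\epsilon$.

We close with the limits of these results. Theorem 1 concerns the algorithm and not the problem, since a local minimizer of (1) can be found in polynomial time. Its instances depend on $\rho$, and the proof does not cover steps of radius greater than $1/2$. Part (a) determines the worst-case stopping time up to polylogarithmic factors. For the first time at which an iterate is an $\epsilon$-KKT point, part (b) gives the right power of $1/\epsilon$, but it leaves a factor $\sqrt n$ undecided.
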